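\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\title{Pure Privacy Filtering for\\ Arbitrary Interactive Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the parameter $\delta$ of differential privacy is needed when a database is accessed interactively. Existing general methods for removing it act on a finished output, and do not apply when each answer must be released before the next request is known. We present a realisation-level filter that guarantees $(\epsilon,0)$-differential privacy for arbitrary adaptive mechanisms. It reproduces the unfiltered interaction on a hidden subsample whenever the realised privacy loss of each sampled record is small. It follows that every interactive statistical task on a finite domain that is solvable with approximate privacy is solvable with pure privacy. The sample size grows by $1/\epsilon$ times a factor polylogarithmic in the number of rounds, the number of records and the domain size. The main step is a general theorem on stopping times: a process that is private only while its halting goes unobserved can be made private with its halting in full view, at a polylogarithmic cost.
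\end{abstract}

\section{Introduction}

A private database usually serves many requests, each chosen in the light of earlier answers. Many of the strongest tools for this setting guarantee only approximate differential privacy (DP). They include advanced composition \cite{DRV}, the most accurate form of private multiplicative weights \cite{HR}, and stateful methods that charge only for selected outputs \cite{KMS,CL}. Under such a guarantee, the privacy loss may be unbounded on rare transcripts. Pure DP excludes this, but the familiar pure versions of these tools need polynomially more data. A system designer would therefore like to know whether interaction makes $\delta>0$ essential.

Privacy filters \cite{RRUV} suggest a way to dispense with $\delta$. If bad transcripts are rare, one might watch the interaction and intervene when one begins to appear. Most filters cannot do this, since they use only the privacy characteristics of the chosen mechanisms \cite{FZ,Regehr}. Pan \cite{Pan} and Taylor, Vippathalla and Coon \cite{TVC} instead track the realised privacy loss, and this extra information can be worth an unbounded factor in utility \cite{TVC2}. Their work also exposes two obstacles. First, their stopping rules examine every pair of neighbouring databases, and with $\delta=0$ they refuse even one Gaussian query. Second, as stressed in \cite{TVC}, halting is an output whose privacy loss must be accounted for. The second obstacle becomes severe as soon as the filter consults the true database in order to avoid the first.

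In this work, we overcome both. Consider any $(1,\delta)$-DP interactive mechanism with $N$ rounds, acting on $n$ records from a domain of size $m$. We construct an $(\epsilon,0)$-DP interactive mechanism that imitates it on a hidden random subsample of rate
\[
q=\Theta\!\left(\frac{\epsilon}{\log^2(N/\beta)\,\log^2(nm/\beta)}\right).
\]
For every database and every adversary, the two transcripts are within total variation distance $2\beta+4qn\delta$ (Theorem~\ref{thm:pure}). Since $qn$ is the expected size of the subsample, this asks only for the customary condition that $\delta$ be small compared with the reciprocal of the sample size. The mechanism may keep a hidden state and have outputs of any size.

The privacy of our filter needs no assumption on the mechanisms, and its utility depends only on the realised losses of the records actually sampled (Theorem~\ref{thm:real}). Its main ingredient is a stopping rule that hides the privacy loss from halting (Theorems~\ref{thm:priv} and~\ref{thm:halt}). The results are information theoretic, and we do not claim that the filter is efficient.

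\section{Privacy Filtering}\label{sec:setup}

We follow the adaptive setup of \cite{TVC}. Records lie in a set $\cU$ of size $m\ge2$. A database is a vector $x\in(\cU\cup\{\perp\})^n$, where $\perp$ marks an absent record. Neighbours $x\sim x'$ differ in one entry, so each database has $\Delta=nm$ of them. We write $d$ for the Hamming distance. Logarithms are natural.

At step $i\le N$, an adversary sends a request $r_i$ and receives an output drawn from $P_x(y_i\mid r^i,y^{i-1})$. A mechanism with a hidden state also has this form, once the state is averaged out. For a full transcript $h_i=(r^i,y^i)$, let
\[
p_x(h_i)\defeq\prod_{k=1}^iP_x(y_k\mid r^k,y^{k-1}).
\]
The probability of $h_i$ is $\pi(h_i)p_x(h_i)$, where $\pi$ is the product of the adversary's request probabilities and does not involve the database. Requests range over countable sets. We write sums over outputs. For continuous outputs, read densities and integrals with respect to $\sum_xP_x(\cdot\mid r^i,y^{i-1})$.

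By a \emph{filter} we mean a randomised algorithm that holds $x$ and, on each request, either halts or releases an output. This is broader than the notion in \cite{TVC}, because the filter may read $x$ and may adjust the output distribution. Its utility is therefore measured by how closely it reproduces the intended transcript. Let $T$ be the number of outputs released. The adversary's \emph{view} consists of all requests and outputs, together with the halt if there is one.

\begin{definition}[$(\epsilon,\delta)$-DP]
An interactive mechanism or filter is $(\epsilon,\delta)$-DP if the law $Q_x$ of the view satisfies
$Q_x(\cS)\le e^\epsilon Q_{x'}(\cS)+\delta$
for every adversary, all $x\sim x'$ and every set $\cS$ of views. The guarantee is \emph{pure} if $\delta=0$.
\end{definition}

\subsection{From Approximate to Pure Privacy}

Several conversions are known for a single release. Lin et al.\ \cite{Lin} remove $\delta$ by perturbing the final output, provided $\delta$ is exponentially small in the output dimension. Bun et al.\ \cite{Stable} shrink $\delta$ for statistical tasks with a finite outcome space, at a nearly quadratic cost in samples. In the non-interactive local model, approximate and pure privacy have essentially the same power \cite{BNS}.

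For linear queries known in advance, pure mechanisms can outperform additive composition \cite{HT}. Fitzsimons \cite{Fitz} recently obtained the square-root error rate for such queries, by replacing the law of a transcript with a distance-penalised envelope. Zou \cite{Zou} obtained a square-root rate efficiently. For general low-sensitivity queries, however, pure privacy needs polynomially more noise than approximate privacy \cite{De}. A general conversion must thus make some concession, and ours is subsampling.

A conversion for a single release cannot simply be applied to the transcript of an interaction. It would have to revise answers already given, or know the adversary's strategy. We know of no earlier general conversion for interactive mechanisms in the central model.

\subsection{Accounting for the Halt}

To isolate the difficulty, we first ignore what halting reveals.

\begin{definition}[Silent Filter]\label{def:silent}
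An \emph{$\alpha$-silent filter} is a family of weights $W_x(h)\ge0$ on full transcripts, equal to $1$ on the empty transcript, such that for all $x\sim x'$, $h$ and $r$,
\begin{align}
W_x(h)&\le e^\alpha W_{x'}(h),\label{eq:lip}\\
\textstyle\sum_yW_x(h,r,y)&\le W_x(h).\label{eq:super}
\end{align}
We require the left side of \eqref{eq:super} to be positive whenever the right side is.
\end{definition}

These weights describe a process that continues with output $y$ with probability $W_x(h,r,y)/W_x(h)$, and halts with the remaining probability. It reaches a set $\cS$ of step-$t$ transcripts with probability
\[
W_x(\cS)\defeq\sum_{h\in\cS}\pi(h)W_x(h).
\]
Condition \eqref{eq:lip} bounds the realised loss while the process runs, and says nothing about the halt. The analogous notion in program security is termination-insensitive noninterference \cite{AHSS}.

The natural attempts to turn a silent filter into a private one fail. Consider two neighbouring databases. In odd rounds, release an $\alpha$-DP randomised response about which one is held. In even rounds, release a fixed symbol and lower the larger of the two weights to the smaller. This is $\alpha$-silent, yet a halt identifies the database with certainty. If we renormalise and never halt, the loss can reach $\alpha N/2$. If we mask the halt with an independent one, of probability $\beta/N$ per round, the likelihood ratio of a halt is still about $1+\alpha N/\beta$. Both repairs need $\alpha=O(1/N)$. We will show that an inverse polylogarithmic $\alpha$ suffices.

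\section{A Pure Realisation-Level Privacy Filter}\label{sec:algo}

The filter has two parts. The first builds a silent filter from the given mechanisms. The second is a stopping rule that applies to any silent filter. Throughout, $\epsilon\in(0,1]$ and $\beta\in(0,1/2]$.

For the first part, fix a rate $q\in(0,1)$ and a threshold $\tau\ge0$. Let $J\subseteq\{1,\dots,n\}$ contain each index independently with probability $q$, and let $x_J$ be $x$ with the entries outside $J$ set to $\perp$. The interaction we wish to reproduce draws $J$ once, keeps it hidden, and runs the mechanisms on $x_J$. Let $\bar P_x$ be the joint law of $J$ and the transcript, and let $\bar p_x(h)\defeq\E[p_{x_J}(h)]$. The \emph{realised loss of record $j$} is
\[
l_j(h)\defeq\log\frac{\E[p_{x_J}(h)\mid j\in J]}{\E[p_{x_J}(h)\mid j\notin J]}.
\]
This is an ex-post, per-instance loss, as in \cite{RW}. It measures the evidence that record $j$ was used, for an observer who knows $x$, in the spirit of \cite{SZ}.

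Given a database $z$, form $\tilde z$ by replacing each entry independently, with probability $\beta/n$, by a uniform element of $\cU\cup\{\perp\}$. Let $\tilde p_z(h)\defeq\E[p_{\tilde z}(h)]$ and $K\defeq\log(n(m+1)/\beta)$. No entry is replaced with probability at least $1-\beta$, and each entry of $\tilde z$ takes each value with probability at least $e^{-K}$. Hence
\begin{equation}\label{eq:decoy}
\tilde p_z\ge(1-\beta)p_z,\qquad \tilde p_{z'}\le e^K\tilde p_z\quad\text{for }z\sim z'.
\end{equation}
With $\rho\defeq2qe^\tau$, we define
\begin{equation}\label{eq:W}
W_x(h)\defeq\inf_{\lambda\in[0,\infty)^n}\E\Big[\tilde p_{x_J}(h)\,e^{\sum_j\lambda_j(\rho-\mathbf 1_{\{j\in J\}})}\Big].
\end{equation}
Each $\lambda_j$ is a Lagrange multiplier that caps the posterior probability of $j\in J$ at $\rho$.

For the second part, let $W$ be any $\alpha$-silent filter, and set
\[
\kappa\defeq\frac\epsilon8,\qquad c\defeq\frac{\beta}{2N},\qquad A\defeq\log\frac{32N}{\beta\epsilon},
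\]
so that $2e^{-A}=c\kappa$. Along a transcript of positive weight, and for every database $v$, write $W_i(v)\defeq W_v(h_i)$ and
\[
\hat W_i(v)\defeq\sum_yW_v(h_{i-1},r_i,y),\quad
s_i(v)\defeq\log\frac{W_{i-1}(v)}{\hat W_i(v)}.
\]
Thus $s_i(v)\ge0$ measures the weight that $v$ is about to discard. For a window of steps $(a,b]$, put $s_{a,b}\defeq s_{a+1}+\dots+s_b$, with $s_{b,b}=0$. We call the window \emph{flagged at $v$} if some neighbour $v'$, its \emph{witness}, satisfies
\begin{equation}\label{eq:flag}
s_{a,b}(v)\le A\quad\text{and}\quad s_{a,b}(v')>s_{a,b}(v)+\kappa.
\end{equation}
Flags raise an \emph{alarm level} $\sigma_i$, which feeds a running total $G_i$. Starting from $\sigma_0=0$ and $G_0=1$, let
\begin{align}
\sigma_i(u)&\defeq\max\Big\{\sigma_{i-1}(u),\nonumber\\
&\qquad\quad\max_{a,v}\big[\sigma_a(v)+A-\kappa d(u,v)\big]\Big\},\label{eq:sigma}\\
G_i(u)&\defeq e^{-s_i(u)}G_{i-1}(u)+c\,e^{\sigma_i(u)}.\label{eq:G}
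\end{align}
The inner maximum is over pairs for which $(a,i]$ is flagged at $v$, and is ignored if there are none. Both quantities are known once $r_i$ arrives, before $y_i$ is drawn. The filter is given in Algorithm~\ref{alg}.

\begin{algorithm}[!htpb]
\caption{Pure privacy filter}\label{alg}
\DontPrintSemicolon
Input: $x$, $\epsilon$, $\beta$, $N$, a silent filter $W$\;
Initialise $\sigma_0=0$ and $G_0=1$\;
\For{$i=1,\dots,N$}{
Receive $r_i$\;
Compute $s_i$, $\sigma_i$ and $G_i$ for every database\;
With probability $c\,e^{\sigma_i(x)}/G_i(x)$, \textbf{halt}\;
Release $y_i$ drawn from $W_x(h_{i-1},r_i,\cdot)/\hat W_i(x)$\;
}
\end{algorithm}

The total $G_i$ is a discounted sum with one term for each past step, similar in form to the Shiryaev--Roberts statistic \cite{Roberts}. A term is harmless if neighbours have discounted it almost equally, or if it has been discounted heavily. A flag marks a term for which neither holds. The alarm then rises by $A$, so that the newest term swamps the offending one. To keep this rise private, \eqref{eq:sigma} spreads it to other databases with slope $\kappa$, as in a Lipschitz extension \cite{McShane}. Privacy then holds on every transcript. The work lies in showing that the alarm rarely reaches the true database.

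\section{Privacy Guarantee}\label{sec:priv}

We treat the two parts in turn. From now on, $Q_x$ is the law of the view under Algorithm~\ref{alg}.

\begin{proposition}\label{prop:silent}
For any sequence of mechanisms, \eqref{eq:W} defines a $\rho K$-silent filter.
\end{proposition}
\begin{proof}
Let $F_{x,\lambda}(h)$ be the expectation in \eqref{eq:W}. Since $\rho\ge q$, Jensen's inequality gives $F_{x,\lambda}(h)\ge\min_z\tilde p_z(h)$. On the empty transcript this bound is $1$, and $\lambda=0$ attains it. The bound also shows that $W_x(h)>0$ exactly when $p_z(h)>0$ for some $z$, which gives the positivity requirement.

For each $\lambda$ we have $\sum_yF_{x,\lambda}(h,r,y)=F_{x,\lambda}(h)$. Hence $\sum_yW_x(h,r,y)\le F_{x,\lambda}(h)$, and taking the infimum gives \eqref{eq:super}.

Suppose $x$ and $x'$ differ in entry $j$. Obtain $\lambda'$ from $\lambda$ by adding $K$ to $\lambda_j$. If $j\notin J$, then $x'_J=x_J$. If $j\in J$, then $e^{-K}\tilde p_{x'_J}\le\tilde p_{x_J}$ by \eqref{eq:decoy}. Therefore $F_{x',\lambda'}\le e^{\rho K}F_{x,\lambda}$. Taking infima, and using symmetry, gives \eqref{eq:lip}.
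\end{proof}

\begin{theorem}\label{thm:priv}
For any $\alpha$-silent filter with $\alpha\le\kappa$, Algorithm~\ref{alg} is $(\epsilon,0)$-DP.
\end{theorem}
\begin{proof}
Fix $v\sim v'$. By \eqref{eq:sigma} and induction, $\sigma_i$ is non-decreasing in $i$ and $|\sigma_i(v)-\sigma_i(v')|\le\kappa$. We claim that
\begin{equation}\label{eq:Glip}
G_i(v)\le e^{3\kappa}G_i(v').
\end{equation}
This is clear for $i=0$. For $i\ge1$, unrolling \eqref{eq:G} gives
\begin{equation}\label{eq:unroll}
G_i(v)=\sum_{a=0}^ic_a\,e^{\sigma_a(v)-s_{a,i}(v)},
\end{equation}
where $c_0=1$ and $c_a=c$ for $a\ge1$. Note that $\sum_ac_a\le1+\beta/2\le2$.

If $s_{a,i}(v')\le s_{a,i}(v)+\kappa$, then term $a$ is at most $e^{2\kappa}$ times the corresponding term for $v'$. For any other $a$, either $s_{a,i}(v)>A$, or $(a,i]$ is flagged at $v$ and so $\sigma_i(v)\ge\sigma_a(v)+A$. In both cases $\sigma_a(v)-s_{a,i}(v)\le\sigma_i(v)-A$. These other terms therefore sum to at most
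\[
2e^{\sigma_i(v)-A}=\kappa c\,e^{\sigma_i(v)}\le\kappa e^\kappa G_i(v').
\]
Since $e^{2\kappa}+\kappa e^\kappa\le e^{3\kappa}$, we obtain \eqref{eq:Glip}.

At step $i$, the algorithm continues and releases $y_i$ with probability
\[
\frac{e^{-s_i(x)}G_{i-1}(x)}{G_i(x)}\cdot\frac{W_i(x)}{\hat W_i(x)}
=\frac{W_i(x)/G_i(x)}{W_{i-1}(x)/G_{i-1}(x)}.
\]
The product telescopes, so $h_i$ is reached with probability
\begin{equation}\label{eq:alive}
\pi(h_i)\,W_i(x)/G_i(x).
\end{equation}
Up to the adversary's factor, a complete view thus has probability $W_N(x)/G_N(x)$, and a view that halts at step $i$ has probability
\[
\frac{W_{i-1}(x)\,c\,e^{\sigma_i(x)}}{G_{i-1}(x)\,G_i(x)}.
\]
Replacing $x$ by a neighbour changes either expression by a factor of at most $e^{\alpha+7\kappa}\le e^\epsilon$. By \eqref{eq:lip}, a transcript of weight zero has weight zero for every database, and is never reached.
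\end{proof}

\section{Utility of the Pure Filter}\label{sec:util}

For a set $\cS$ of step-$t$ transcripts, let $Q_x(\cS)$ be the probability that $T\ge t$ and $h_t\in\cS$. Taking $\cS$ to be all transcripts gives the survival probability studied in \cite{TVC}. Other sets also control the values released. Our central result is that making the halt private costs at most $\beta$ on every such set. It holds for any finite connected neighbour graph of maximum degree $\Delta\ge2$.

\begin{theorem}\label{thm:halt}
Let $W$ be an $\alpha$-silent filter with
\begin{equation}\label{eq:alpha}
\alpha\le\alpha^*\defeq\frac{\kappa^3}{60A^2\log(2\Delta)}.
\end{equation}
Then Algorithm~\ref{alg} is $(\epsilon,0)$-DP, and
\[
Q_x(\cS)\ge W_x(\cS)-\beta
\]
for every database $x$, every adversary, every $t\le N$ and every set $\cS$ of step-$t$ transcripts.
\end{theorem}

The proof shows that a flagged window is one whose outputs could have been predicted much better than $W$ predicts them. The better predictor extrapolates from a database far beyond its neighbour. Let
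\[
D\defeq\log(2\Delta),\qquad M\defeq 2AD/\kappa,\qquad \Lambda\defeq3M/\kappa.
\]

\begin{lemma}\label{lem:window}
Assume \eqref{eq:alpha}, fix $v\sim v'$, and let
\begin{align*}
V_i&\defeq W_i(v)+\Lambda\big(W_i(v')-W_i(v)\big),\\
\hat V_i&\defeq\hat W_i(v)+\Lambda\big(\hat W_i(v')-\hat W_i(v)\big).
\end{align*}
After any transcript $h_{i-1}$ of positive weight and any request, $V_i/\hat V_i$ is a probability distribution over $y_i$. On any transcript of positive weight for which $(a,b]$ is flagged at $v$ with witness $v'$,
\[
\prod_{i=a+1}^b\frac{V_i}{\hat V_i}\ge e^M\,\frac{W_b(v)}{W_a(v)}.
\]
\end{lemma}

Lemma~\ref{lem:window} is proved in Appendix~\ref{app:window}.

\begin{proof}[Proof of Theorem~\ref{thm:halt}]
Privacy follows from Theorem~\ref{thm:priv}, as $\alpha^*\le\kappa$. If $\sigma_t(x)=0$, then $G_t(x)\le1+\beta/2$ by \eqref{eq:unroll}. In view of \eqref{eq:alive}, it is enough to prove
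\begin{equation}\label{eq:goal}
W_x\big(\sigma_t(x)>0\big)\le\beta/2.
\end{equation}

A \emph{chain} of size $k\ge1$ consists of steps
\[
0\le a_1<b_1\le a_2<b_2\le\dots\le a_k<b_k\le t
\]
and pairs $v_j\sim v_j'$ for $j=1,\dots,k$. With $v_{k+1}\defeq x$, its \emph{length} is $\ell\defeq\sum_{j=1}^kd(v_j,v_{j+1})$. The chain \emph{occurs} on a transcript if each $(a_j,b_j]$ is flagged at $v_j$ with witness $v_j'$.

Suppose $\sigma_t(x)>0$. By \eqref{eq:sigma}, $\sigma_t(x)=\sigma_a(v)+A-\kappa d(x,v)$ for some window $(a,b]$ flagged at $v$, with $b\le t$. If $\sigma_a(v)>0$, expand it in the same way, and continue until a zero is reached. This gives a chain that occurs and satisfies $\sigma_t(x)=kA-\kappa\ell$. In particular,
\begin{equation}\label{eq:short}
\ell<kA/\kappa.
\end{equation}

We next bound the weight of the transcripts on which one fixed chain occurs. To do so, we build a predictor that moves along the chain, much as one tracks a changing expert \cite{HW}. Put $b_0\defeq0$ and $b_{k+1}\defeq t$. In steps $i\in(a_j,b_j]$, the predictor draws $y_i$ from the distribution of Lemma~\ref{lem:window} for the pair $v_j,v_j'$. In the remaining steps of $(b_{j-1},b_j]$, for $j\le k+1$, it uses $W_i(v_j)/\hat W_i(v_j)$, which is at least $W_i(v_j)/W_{i-1}(v_j)$. If the chain occurs on $h_t$, the product of these probabilities is at least
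\begin{align*}
e^{kM}\prod_{j=1}^{k+1}\frac{W_{b_j}(v_j)}{W_{b_{j-1}}(v_j)}
&=e^{kM}\,W_t(x)\prod_{j=1}^k\frac{W_{b_j}(v_j)}{W_{b_j}(v_{j+1})}\\
&\ge e^{kM-\alpha\ell}\,W_t(x),
\end{align*}
where we used $W_0=1$ and \eqref{eq:lip}. The predictor and the adversary together define a probability distribution on transcripts. Multiplying by $\pi(h_t)$ and summing therefore gives
\begin{equation}\label{eq:one}
W_x(\text{the chain occurs})\le e^{\alpha\ell-kM}\le e^{k(A-M)}
\end{equation}
for every chain satisfying \eqref{eq:short}.

It remains to count these chains. There are at most $N^{2k}$ choices of windows, and $\Delta^k$ choices of witnesses given $v_1,\dots,v_k$. At most $\Delta^r$ databases lie at distance $r$ from any $u$, so $\sum_v(2\Delta)^{-d(u,v)}\le2$. The sum of $(2\Delta)^{-\ell}$ over all $v_1,\dots,v_k$ is thus at most $2^k$. Hence at most $2^k(2\Delta)^{kA/\kappa}$ of these sequences satisfy \eqref{eq:short}. A union bound with \eqref{eq:one} yields
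\[
W_x\big(\sigma_t(x)>0\big)\le\sum_{k\ge1}\Big(N^2e^{D+AD/\kappa+A-M}\Big)^k.
\]
We have $N\le e^A$, $A\ge1$, $D\ge1$ and $1/\kappa\ge8$. So the bracket is at most $e^{4AD-AD/\kappa}\le e^{-A}$, and the sum is at most $2e^{-A}\le\beta/2$. This proves \eqref{eq:goal}.
\end{proof}

We now return to the weights \eqref{eq:W}. Let $\cE_t$ be the event that $l_j(h_t)>\tau$ for some sampled record $j\in J$.

\begin{theorem}\label{thm:real}
Let $q\le\alpha^*/(2e^\tau K)$. For any sequence of mechanisms, Algorithm~\ref{alg} with the weights \eqref{eq:W} is $(\epsilon,0)$-DP, and
\[
Q_x(\cS)\ge\bar P_x(\cS)-2\bar P_x(\cS\cap\cE_t)-2\beta
\]
for every database $x$, every adversary, every $t\le N$ and every set $\cS$ of step-$t$ transcripts.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:silent}, Theorem~\ref{thm:halt} applies. Fix a step-$t$ transcript $h$ with $\bar p_x(h)>0$. The posterior of $J$ given $h$ is its prior reweighted by $p_{x_J}(h)/\bar p_x(h)$. Let $f(h)$ be the posterior probability of $\cE_t$. It suffices to show
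\begin{equation}\label{eq:dom}
W_x(h)\ge\big(1-\beta-2f(h)\big)\,\bar p_x(h),
\end{equation}
since we may then multiply by $\pi(h)$, sum over $\cS$, and use Theorem~\ref{thm:halt}.

We may assume $f(h)\le1/2$. Let $\nu$ be the posterior conditioned on the complement of $\cE_t$. If $l_j(h)>\tau$, then $\nu(j\in J)=0$. Otherwise, Bayes' rule gives
\[
\nu(j\in J)\le\frac{1}{1-f(h)}\cdot\frac{qe^{\tau}}{qe^\tau+1-q}\le\rho.
\]
Restrict the expectation in \eqref{eq:W} to the complement of $\cE_t$ and apply \eqref{eq:decoy}. For every $\lambda$, the result is at least
\[
(1-\beta)\big(1-f(h)\big)\bar p_x(h)\;\E_\nu\Big[e^{\sum_j\lambda_j(\rho-\mathbf 1_{\{j\in J\}})}\Big].
\]
The last expectation is at least $1$ by Jensen's inequality, and \eqref{eq:dom} follows.
\end{proof}

The utility bound involves only the actual database and the actual adversary. The mechanisms may behave arbitrarily badly elsewhere. When they are approximately private, $\cE_N$ is rare and we obtain the conversion announced in the introduction.

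\begin{theorem}\label{thm:pure}
Suppose that the $N$-round interaction with the mechanisms is $(1,\delta)$-DP, and let
\begin{equation}\label{eq:rate}
0<q\le\frac{10^{-6}\,\epsilon}{\log^2(32N/\beta)\,\log^2\big(n(m+1)/\beta\big)}.
\end{equation}
There is an $(\epsilon,0)$-DP filter whose view, for every database $x$ and every adversary, is within total variation distance $2\beta+4qn\delta$ of the transcript under $\bar P_x$.
\end{theorem}
\begin{proof}
Draw a hidden set $I$ containing each index independently with probability $\gamma\defeq\epsilon/2$. On $x_I$, run the filter of Theorem~\ref{thm:real} with privacy budget $1$, threshold $\tau=2$ and rate $q_0\defeq q/\gamma$. This rate is admissible by \eqref{eq:rate}, because $\log(2\Delta)\le K$ and $4e^2\cdot60\cdot8^3<10^6$.

Privacy follows by the usual amplification argument \cite{KLNRS}. If $x$ and $x'$ differ in entry $j$, condition on whether $j\in I$. A view then has probabilities $(1-\gamma)w+\gamma w_x$ and $(1-\gamma)w+\gamma w_{x'}$, where any two of $w,w_x,w_{x'}$ are within a factor $e$. Thus $w_x-w_{x'}\le(e-1)\min\{w,w_{x'}\}$, and the ratio is at most $1+\gamma(e-1)\le e^\epsilon$.

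For utility, fix $I$ and the adversary, and consider the unfiltered interaction on a rate-$q_0$ subsample $J$ of $x_I$. If $j\notin I$, then $l_j=0$. For $j\in I$, let $P^{\rm in}$ and $P^{\rm out}$ be the laws of $h_N$ given $j\in J$ and $j\notin J$, and let $\mathcal B\defeq\{l_j(h_N)>2\}$. Averaging the DP inequality over the rest of $J$ gives
\begin{equation}\label{eq:tail}
P^{\rm in}(\mathcal B)\le eP^{\rm out}(\mathcal B)+\delta\le e^{-1}P^{\rm in}(\mathcal B)+\delta.
\end{equation}
So $P^{\rm in}(\mathcal B)\le2\delta$, and $\cE_N$ has probability at most $2q_0|I|\delta$. By Theorem~\ref{thm:real} with $t=N$, the total variation distance given $I$ is at most $2\beta+4q_0|I|\delta$. Now average over $I$, noting that $I\cap J$ has rate $q$ and that $q_0\E|I|=qn$.
\end{proof}

The same filter matches a private stopping rule without being told what it is. Suppose the mechanisms become $(1,\delta)$-DP only when stopped by a rule $T'$ determined by the transcript, such as that of \cite{TVC} or a R\'enyi filter. Then \eqref{eq:tail} holds for the event $\{T'\ge t,\ l_j(h_t)>2\}$. The proof above shows that, for every $t\le N$, our filter releases $t$ outputs with probability at least $\bar P_x(T'\ge t)-2\beta-4qn\delta$.

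For sampled data, Theorem~\ref{thm:pure} compares sample complexities. An \emph{interactive statistical task} specifies a family of distributions $\mu$ on $\cU$. For each $\mu$, it specifies a class of adversaries and a set of acceptable step-$N$ transcripts. A mechanism \emph{solves it with failure probability $\eta$} if, on independent records from any such $\mu$ and against any such adversary, the transcript is acceptable with probability at least $1-\eta$.

\begin{corollary}\label{cor:task}
Suppose a task is solved with failure probability $\eta$ from $n_0\ge\log(1/\beta)$ records, by a mechanism that is $(1,\delta)$-DP under replacement of a record. Then an $(\epsilon,0)$-DP mechanism solves it with failure probability $\eta+3\beta+32n_0\delta$ from
\[
O\!\left(\frac{n_0}{\epsilon}\,\log^2\frac N\beta\,\log^2\frac{n_0mN}{\epsilon\beta}\right)
\]
records.
\end{corollary}

The proof is in Appendix~\ref{app:task}. For example, take $N$ linear queries that are fixed in advance but revealed one at a time. Applying Corollary~\ref{cor:task} to the approximate mechanism of \cite{HR} answers them with pure privacy and error $(\epsilon n)^{-1/2}$, up to logarithmic factors. The classical pure version has error of order $(\epsilon n)^{-1/3}$ \cite{DR}. The corollary applies equally to any statistical task solved with the stateful methods of \cite{KMS,CL}, and needs no knowledge of their analysis.

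Theorem~\ref{thm:halt} is also useful without subsampling. It allows a designer to treat each adversary separately, as if the whole interaction were a single release.

\begin{proposition}\label{prop:offline}
Suppose that for each deterministic adversary there is a non-interactive $(\alpha^*,0)$-DP mechanism, which may depend on that adversary, with the following property. On every database $x$, it outputs each step-$N$ transcript $h$ consistent with the adversary with probability at least $(1-\beta)p_x(h)$. Then a single $(\epsilon,0)$-DP filter is within total variation distance $2\beta$ of the unfiltered interaction on $x$, for every $x$ and every adversary.
\end{proposition}

The proof, in Appendix~\ref{app:offline}, combines Theorem~\ref{thm:halt} with the likelihood envelope of \cite{Fitz} and the backward recursion for contextual Shtarkov sums \cite{LAR}.

\section{Discussion and Future Direction}

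We have shown that realisation-level filtering can remove $\delta$ from an arbitrary interactive mechanism. For statistical tasks on a finite domain, approximate privacy saves at most a polylogarithmic factor in data at constant $\epsilon$, however the requests and mechanisms adapt. Read in the other direction, Corollary~\ref{cor:task} turns every lower bound for pure privacy into one for approximate privacy, up to the same factor.

Some overhead is unavoidable. Consider identifying a point mass on $\cU$. With approximate privacy, the number of records needed does not depend on $m$ \cite{DR}. A pure mechanism that succeeds with probability $1/2$ must, on any fixed database, output each of the $m$ answers with probability at least $e^{-\epsilon n}/2$. This forces $n\ge\epsilon^{-1}\log(m/2)$. The factor $1/\epsilon$ and one power of $\log m$ are therefore necessary. Our second power of $\log m$ comes from counting chains, and we do not know whether it can be removed. Nor do we know whether any dependence on $N$ is needed. We have not optimised the constants.

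The main practical obstacle is computation. The weights \eqref{eq:W} average over all subsamples, and the alarm \eqref{eq:sigma} is maintained for all databases. Theorem~\ref{thm:halt} accepts any silent filter, so a natural next step is to find families of mechanisms for which both objects have compact descriptions.

\appendices

\section{Proof of Lemma \ref{lem:window}}\label{app:window}

Let $\theta\defeq\kappa/(5A)\le1/5$. Since $\Lambda=6AD/\kappa^2$, condition \eqref{eq:alpha} says that $2\Lambda\alpha\le\theta$. For $|g|\le\alpha$, define
\[
\phi(g)\defeq\log\big(1+\Lambda(e^g-1)\big).
\]
The argument of the logarithm is at least $1-\Lambda\alpha>0$. Moreover,
\[
\phi'(g)=\frac{\Lambda}{1+(\Lambda-1)(1-e^{-g})},
\]
and $|1-e^{-g}|\le2\alpha$, so
\begin{equation}\label{eq:deriv}
\frac{\Lambda}{1+\theta}\le\phi'(g)\le\frac{\Lambda}{1-\theta}.
\end{equation}
Let $g_i\defeq\log(W_i(v')/W_i(v))$ and $\hat g_i\defeq\log(\hat W_i(v')/\hat W_i(v))$. Both lie in $[-\alpha,\alpha]$ by \eqref{eq:lip}, and
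\[
V_i=W_i(v)e^{\phi(g_i)},\qquad \hat V_i=\hat W_i(v)e^{\phi(\hat g_i)}.
\]
Thus $V_i$ is positive where the weights are positive, and zero elsewhere. By linearity, its sum over $y_i$ is $\hat V_i$. This proves the first claim.

For the second, rearranging the product gives
\begin{equation}\label{eq:prod}
\prod_{i=a+1}^b\frac{V_i}{\hat V_i}=\frac{V_b}{V_a}\prod_{i=a+1}^b\frac{V_{i-1}}{\hat V_i}=\frac{W_b(v)}{W_a(v)}\,e^{\Gamma},
\end{equation}
where
\[
\Gamma=\phi(g_b)-\phi(g_a)+s_{a,b}(v)+\!\!\sum_{i=a+1}^b\!\!\big(\phi(g_{i-1})-\phi(\hat g_i)\big).
\]
Put $\xi_i\defeq g_{i-1}-\hat g_i=s_i(v')-s_i(v)$. If $\xi_i<0$, then $|\xi_i|\le s_i(v)$, because $s_i(v')\ge0$. Use the lower bound in \eqref{eq:deriv} when $\xi_i\ge0$, and the upper bound when $\xi_i<0$. In either case,
\[
\phi(g_{i-1})-\phi(\hat g_i)\ge\frac{\Lambda}{1+\theta}\Big(\xi_i-\frac{2\theta}{1-\theta}\,s_i(v)\Big).
\]
By \eqref{eq:flag}, $\sum_i\xi_i>\kappa$ and $s_{a,b}(v)\le A$. Also, $2\theta/(1-\theta)\le5\theta/2=\kappa/(2A)$. The sum in $\Gamma$ is therefore at least
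\[
\frac{\Lambda\kappa}{2(1+\theta)}\ge\frac{5M}{4}.
\]
Finally, $s_{a,b}(v)\ge0$, and \eqref{eq:deriv} gives
\[
|\phi(g_b)-\phi(g_a)|\le\frac{2\alpha\Lambda}{1-\theta}\le\frac14\le\frac M4.
\]
Hence $\Gamma\ge M$, and \eqref{eq:prod} completes the proof.

\section{Proof of Corollary \ref{cor:task}}\label{app:task}

We first extend the given mechanism to databases in $(\cU\cup\{\perp\})^n$. List the records that are present. If there are fewer than $n_0$, pad the list to length $n_0$ with a fixed element of $\cU$. Run the mechanism on a uniformly random ordered selection of $n_0$ items from the list, without replacement.

For neighbouring databases, the selections can be coupled to differ in at most one position. This is immediate if the lists have equal length, as they then differ in at most one item. Otherwise, one list has an extra item. Select from the longer list and, if the extra item is chosen, replace it by a uniformly random unchosen item. By symmetry, the result is a uniform selection from the shorter list. The extended mechanism is therefore $(1,\delta)$-DP.

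Choose $n$ so that $q\defeq8n_0/n$ satisfies \eqref{eq:rate}. A value of the stated order suffices. By the Chernoff bound, $|J|<n_0$ with probability at most $e^{-qn/8}=e^{-n_0}\le\beta$. Otherwise, the selected records are $n_0$ independent draws from $\mu$. The subsampled interaction thus fails with probability at most $\eta+\beta$. Passing to the filter of Theorem~\ref{thm:pure} adds at most $2\beta+32n_0\delta$.

\section{Proof of Proposition \ref{prop:offline}}\label{app:offline}

For step-$N$ transcripts, define
\[
U_x(h)\defeq(1-\beta)\max_z e^{-\alpha^*d(x,z)}p_z(h),
\]
and for shorter ones let $U_x(h)\defeq\sup_r\sum_yU_x(h,r,y)$. By backward induction, $U_x(h)\le\sum_zp_z(h)$, and $U$ satisfies \eqref{eq:lip} and \eqref{eq:super} with $\alpha=\alpha^*$. Also, $U_x(h)>0$ exactly when some $p_z(h)>0$.

Let $\emptyset$ be the empty transcript. Choosing requests that attain each supremum up to a factor arbitrarily close to $1$ shows that $U_x(\emptyset)$ is the supremum, over deterministic adversaries, of the sum of $U_x(h)$ over their step-$N$ transcripts. Fix such an adversary, and let $O_x$ be the output law of its non-interactive mechanism. For every $z$,
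\[
O_x(h)\ge e^{-\alpha^*d(x,z)}O_z(h)\ge(1-\beta)e^{-\alpha^*d(x,z)}p_z(h).
\]
Hence $O_x(h)\ge U_x(h)$ on these transcripts, and so $U_x(\emptyset)\le1$.

Let $W$ equal $U$, except that $W_x(\emptyset)=1$. Then $W$ is an $\alpha^*$-silent filter, and $W_x\ge(1-\beta)p_x$ on step-$N$ transcripts. Theorem~\ref{thm:halt} with $t=N$ gives the result.

\end{document}
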